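# Model-Robust Inference for Clinical Trials with Any Number of Randomization Strata: Uniform Error Bounds and the Minimax Rate for Variance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials that stratify randomization by site and by prognostic factors often have many small strata and many unfinished blocks. Wang et al. (2023) proved asymptotic normality of M-estimators under stratified and biased-coin randomization with a fixed number of strata, and left small strata as an open problem. We remove all restrictions on the number and sizes of the strata and prove a Berry–Esseen bound of order $n^{-1/2}$ whose constant does not depend on the stratification. We also determine the minimax rate for estimating the variance, for every sample size $n$ and number of strata $K$. If the first two participants of a stratum can both be assigned to either arm, a closed-form variance estimator attains the optimal rate $n^{-1/2}$, as does the normal approximation for the studentized estimator. Otherwise, as with 1:1 blocks of two or 2:1 blocks of three, the minimax rate is $\{\min(K,n\ell)/(n\ell^3)\}^{1/2}$, where $\ell=\log\{e\min(K,n)\}$. This rate can be as slow as $1/\log n$, and we construct an estimator that attains it.

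## 1 Introduction

Regulatory guidance for multicenter trials advises a separate randomization scheme for each center and notes the value of further stratification by prognostic factors (ICH, 1998). Crossing these variables can produce a number of strata comparable to the sample size. Many strata then enroll only one or two participants, and some enroll nobody in one arm.

Building on Bugni et al. (2018), Wang et al. (2023, Theorem 1) showed that an M-estimator has the same influence function under simple, stratified permuted block, and biased-coin randomization. They derived its asymptotic variance and a consistent variance estimator. Their theorem holds the strata fixed and gives no rate. With small strata, both their variance formula and their variance estimator can be too small (Sections 3 and 4).

Later work has gone in several directions. Ye et al. (2023) and Bannick et al. (2025) cover more randomization procedures and adjustment methods, and Wang and Li (2024) treat M-estimators under rerandomization. These papers keep the number of strata fixed. Xin et al. (2024) let it diverge, for stratified difference-in-means and linearly adjusted estimators. Bai et al. (2023) treat general moment estimators when complete blocks are formed from participants with nearly equal covariates. Ferman et al. (2026) also allow many small strata defined only by labels, but then require two treated and two control units in each. Tian et al. (2025) prove Berry–Esseen bounds for linear statistics under stratified permutation, with fixed outcomes and fixed arm sizes in each stratum. The overall imbalance caused by unfinished blocks was studied by Hallstrom and Davis (1988) and Anisimov et al. (2017).

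We consider sequential enrollment with arbitrary strata, so that stratum sizes are random and blocks may be unfinished. To our knowledge, neither a Berry–Esseen bound for studentized M-estimators nor the minimax rate for estimating their variance was known in this setting. We obtain both. The answer depends on whether the first assignment in a stratum can force the second.

It is well known that a lone unit in one arm of a stratum obstructs variance estimation (Imai, 2008; Pashley and Miratrix, 2021). We show that with random stratum sizes the variance can still be estimated consistently, without any similarity between strata, and we find the exact cost in rate.

Our proofs use three existing ideas. The first is the three-term decomposition of Bugni et al. (2018). The second is an inequality of Chen and Shao (2007) for nonlinear statistics. The third is the pairing of polynomial approximation with moment matching (Lepski et al., 1999; Cai and Low, 2011). For the last we follow Wu and Yang (2016, 2019) in the use of Chebyshev polynomials, reweighted moment-matching measures and Poisson sampling.

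Section 2 gives the setup and Section 3 the main results. Section 4 gives examples, and Section 5 discusses recommendations and limitations. All proofs are in the Supplementary Material that follows the references.

## 2 Definitions and assumptions

### 2.1 Data generating distributions

Participant $i=1,\dots,n$ has full data $W_i=(Y_i(1),Y_i(0),M_i(1),M_i(0),X_i)$, consisting of potential outcomes, potential non-missingness indicators and baseline variables. With study arm $A_i\in\{0,1\}$, we observe $O_i=(A_i,X_i,Y_i(A_i)M_i(A_i),M_i(A_i))$.

**Assumption 1.** $W_1,\dots,W_n$ are independent draws from a distribution $P$. The stratum $S_i$ is a function of $X_i$ with values in a known countable set of size $K\le\infty$.

Write $p_s=P(S=s)$, and let $N_s$ be the number of participants in stratum $s$. The $p_s$ are unknown and unrestricted. Both $P$ and the stratification may change with $n$.

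Fix $\pi\in(0,1)$ and put $\pi_1=\pi$, $\pi_0=1-\pi$. We write $E^*$ and $\mathrm{Var}^*$ for moments when $W\sim P$ and $A$ is an independent Bernoulli$(\pi)$ variable. We write $\Pr$ and $E$ for probability and expectation in the trial.

### 2.2 Randomization procedures

An *allocation rule* is the distribution of an infinite binary sequence $(a_1,a_2,\dots)$. Each stratum receives its own copy, independent of the other copies and of the $W_i$. The $j$th participant of a stratum is assigned the $j$th entry of that copy. Define

$$D_k=\sum_{j\le k}(a_j-\pi),\qquad v(k)=ED_k^2,\qquad g(k)=\pi(1-\pi)k-v(k).$$

Thus $g(k)$ is the reduction in the variance of the imbalance relative to independent assignments.

**Assumption 2.** $Ea_j=\pi$ for all $j$, $\sup_kED_k^4<\infty$, and $g(k)\ge0$ for all $k$.

Both procedures considered by Wang et al. (2023) satisfy this assumption.

- For permuted blocks of size $b$, we have $|D_k|\le b$ and $v(k)=\pi(1-\pi)j(b-j)/(b-1)$ with $j=k\bmod b$. Bounded random block sizes are covered by conditioning on the sizes.
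- For the coin of Efron (1971), with $\pi=1/2$ and bias $\lambda\in(1/2,1]$, symmetry gives $Ea_j=1/2$. Expanding $D_{k+1}^2$ gives $g(k)=(2\lambda-1)\sum_{j<k}E|D_j|$. Choose $u>1$ with $\varrho=\lambda/u+(1-\lambda)u<1$. Then $Eu^{2|D_{k+1}|}\le\varrho Eu^{2|D_k|}+u$, so all moments of $D_k$ are bounded.

Among the first $k$ participants of a stratum, the expected number of ordered pairs assigned to arms $(a,a')$ is

$$e_k(a,a')=\pi_a\pi_{a'}k(k-1)-(-1)^{a+a'}g(k).$$

This follows from $g(k)=-\sum_{i\ne j\le k}\mathrm{Cov}(a_i,a_j)$. Let $k_0$ be the smallest $k$ for which all four numbers are positive.

We call the rule **non-forcing** if $k_0=2$ and **forcing** otherwise. Equivalently, a rule is forcing if $\Pr(a_1=a_2=a)=0$ for some arm $a$. Blocks with at least two places for each arm are non-forcing, as is the biased coin with $\lambda<1$. Blocks with a single place for some arm are forcing, as is the coin with $\lambda=1$.

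Note that $g(0)=g(1)=0$. For $N\sim\mathrm{Binomial}(n,p)$, with $\nabla$ the forward difference operator, put

$$G(p)=Eg(N)=\sum_{j=2}^n\binom nj\nabla^jg(0)\,p^j.\tag{1}$$

### 2.3 Estimands and estimators

Let $\theta=(\Delta,\beta^t)^t\in\Theta\subset\mathbb R^d$. The M-estimator $\widehat\theta=(\widehat\Delta,\widehat\beta^t)^t$ solves

$$\sum_{i=1}^n\psi(O_i;\theta)=0.\tag{2}$$

When (2) does not have exactly one solution in $\Theta$, the estimator may be defined in any measurable way.

Let $\underline\theta$ be the zero of $\Psi(\theta)=E^*\psi(O;\theta)$. We assume that its first entry is the estimand $\Delta^*$. Conditions such as missingness at random enter only through this equality.

Write $\dot\psi=\partial\psi/\partial\theta$ and $B=E^*\dot\psi(O;\underline\theta)$. The influence function $IF(O)$ is the first entry of $-B^{-1}\psi(O;\underline\theta)$, and $\widetilde V=E^*IF^2$ is the asymptotic variance under simple randomization. Let $\widehat{IF}_i$ be the first entry of $-\widehat B^{-1}\psi(O_i;\widehat\theta)$, where $\widehat B=n^{-1}\sum_i\dot\psi(O_i;\widehat\theta)$.

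Section A states the regularity conditions in terms of one constant $\kappa$. They require smoothness, identifiability, four moments and some variation of $IF$ within strata. They do not restrict $K$ or the $p_s$.

## 3 Main results

Let $\delta_s=E^*(IF\mid A=1,S=s)-E^*(IF\mid A=0,S=s)$, and define

$$V_n=\widetilde V-\frac1n\sum_sG(p_s)\delta_s^2=\widetilde V-\frac1{\pi(1-\pi)}E^*\Big[w_n(S)\,E^*\{(A-\pi)IF\mid S\}^2\Big],\tag{3}$$

where $w_n(s)=G(p_s)/\{\pi(1-\pi)np_s\}\in[0,1]$. The formula of Wang et al. (2023) is the case $w_n\equiv1$. Hence $V_n$ lies between their variance and $\widetilde V$.

We estimate $V_n$ by weighting within-stratum pairs inversely to their expected counts, in the manner of Horvitz and Thompson (1952):

$$\widehat V=\frac1n\sum_{i=1}^n\widehat{IF}_i^{\,2}-\frac1n\sum_{s:N_s\ge k_0}\gamma(N_s)\sum_{\substack{i\ne j\\S_i=S_j=s}}\frac{(-1)^{A_i+A_j}\,\widehat{IF}_i\,\widehat{IF}_j}{e_{N_s}(A_i,A_j)}.\tag{4}$$

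For a non-forcing rule, $\gamma=g$. For a forcing rule, $\gamma$ is given in Section B and depends only on $n$, $K$ and the rule. If (4) is undefined or not positive, set $\widehat V=1$.

With $\ell=\log\{e\min(K,n)\}$, define

$$r_{n,K}=\begin{cases}n^{-1/2}&\text{for a non-forcing rule},\\[4pt]\left\{\dfrac{\min(K,n\ell)}{n\ell^3}\right\}^{1/2}&\text{for a forcing rule}.\end{cases}$$

For a positive constant or statistic $U$, let

$$\mathcal K(U)=\sup_x\Big|\Pr\big\{\sqrt n(\widehat\Delta-\Delta^*)\le x\sqrt U\big\}-\Phi(x)\Big|,$$

where $\Phi$ is the standard normal distribution function.

**Theorem 1.** *Suppose that Assumptions 1 and 2 and conditions (R1)–(R4) of Section A hold, and that $n\ge2k_0$. There is a constant $C$, depending only on $\kappa$, $d$ and the allocation rule, such that:*

*(a) $E\min\big\{1,\,\big|\sqrt n(\widehat\Delta-\Delta^*)-n^{-1/2}\sum_iIF(O_i)\big|\big\}\le Cn^{-1/2}$, and $\mathcal K(V_n)\le Cn^{-1/2}$;*

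*(b) $E\min\{1,|\widehat V-V_n|\}\le Cr_{n,K}$;*

*(c) $\mathcal K(\widehat V)\le Cr_{n,K}$.*

Wald intervals based on $\widehat V$ therefore have coverage error at most $2Cr_{n,K}$ at every confidence level. This error tends to zero uniformly over all stratifications, including those with $K$ much larger than $n$.

The next theorem gives lower bounds, which hold already for the difference in sample means (an empty mean is taken to be zero). Let $\mathcal P_K$ be the set of distributions with $X=S$, at most $K$ strata, no missing outcomes, and

$$\max_aEY(a)^4\le2,\qquad\max_aE\,\mathrm{Var}\{Y(a)\mid S\}\ge1.$$

With $\psi=(Y-\beta-\Delta A)(A,1)^t$ and $\Theta=[-5,5]^2$, conditions (R1)–(R4) hold throughout $\mathcal P_K$ with $\kappa$ depending only on $\pi$.

**Theorem 2.** *Let $\widehat\Delta$ be the difference in sample means, and suppose that Assumptions 1 and 2 hold. There is $c>0$, depending only on the allocation rule, such that for all $n$ and $K$ and every positive statistic $\check V$:*

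*(a) $\displaystyle\sup_{P\in\mathcal P_K}\Pr\big(|\check V-V_n|\ge c\,r_{n,K}\big)\ge1/4$;*

*(b) $\displaystyle\sup_{P\in\mathcal P_K}\mathcal K(\check V)\ge\frac1{4\sqrt n}$;*

*(c) if the rule is forcing and $K\ge\sqrt n$, then $\displaystyle\sup_{P\in\mathcal P_K}\mathcal K(\check V)\ge\frac{c\,r_{n,K}}{\log(e/r_{n,K})}$.*

Thus $r_{n,K}$ is the minimax rate of variance estimation for every rule satisfying Assumption 2:

| Number of strata | Non-forcing rule | Forcing rule |
|---|---|---|
| bounded | $n^{-1/2}$ | $n^{-1/2}$ |
| $2\le K\le n\log n$ | $n^{-1/2}$ | $(K/n)^{1/2}(\log K)^{-3/2}$ |
| $K\ge n\log n$ | $n^{-1/2}$ | $1/\log n$ |

For non-forcing rules, Theorem 1(c) is also optimal. For forcing rules with $K\ge n$, it is optimal up to a factor $\log\log n$. In that case no standard error gives a polynomially small approximation error.

Fourth moments and within-stratum variation are needed only for the rates.

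**Corollary 1.** *Fix $P$ and $\psi$ satisfying the regularity conditions of Wang et al. (2023), recalled in Section A, and suppose that Assumptions 1 and 2 hold. Along any sequence of stratifications,*

$$\sqrt n(\widehat\Delta-\Delta^*)=n^{-1/2}\sum_iIF(O_i)+o_p(1),$$

*and the bounded Lipschitz distance between its distribution and $N(0,V_n)$ tends to zero. Moreover $\widehat V-V_n=o_p(1)$, where now $\widehat V$ is the value of (4) whatever its sign. For a forcing rule, this last claim holds when the degree $L$ of Section B tends to infinity slowly enough.*

For a fixed stratification, $w_n(s)\to1$, and we recover the limit distribution of Wang et al. (2023).

We now outline the proofs. Given all strata and assignments, the participants are independent. We apply the inequality of Chen and Shao (2007) conditionally, which turns the probability of interest into the expectation of a smooth function. The remaining randomness is handled by two Lindeberg replacements.

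Under a forcing rule, strata with two participants contribute to the variance but do not reveal $\delta_s^2$. The weights $\gamma$ recover most of this contribution from strata that happened to enroll more participants. The lower bound uses two random populations that differ in this contribution and yet generate almost the same data.

## 4 Examples of estimators

**Example 1.** Consider the ANCOVA, standardized logistic regression and DR-WLS estimators of Wang et al. (2023, Section 5). Suppose that they use a fixed number of bounded regressors and that the outcome has four moments. Then (R2) holds on any compact $\Theta$.

If $\Theta$ is also convex, $\underline\theta$ is an interior and unique zero, and $B$ is invertible, then (R1) and (R3) hold for some $\kappa$ by compactness. If $E^*\mathrm{Var}^*(IF\mid A,X)>0$, then (R4) holds for all stratifications at once. One constant $C$ in Theorem 1 then serves for every way of stratifying the population.

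**Example 2.** Take $\pi=1/2$, the unadjusted estimator, and outcomes independent of $S$ with equal variances in the two arms. Then $V_n=\widetilde V$. Evaluated at the true influence function, the variance estimator of Wang et al. (2023) subtracts

$$\frac4n\sum_{s:N_s>0}\frac1{N_s}\Big\{\sum_{i:S_i=s}(A_i-\tfrac12)IF(O_i)\Big\}^2$$

from the sandwich estimator. Given the strata, this term has mean $\widetilde V\cdot\#\{s:N_s>0\}/n$. With four participants per occupied stratum on average, the variance is understated by 25%. The correction in (4), also evaluated at the true influence function, has mean zero.

## 5 Discussion

When many small strata are expected, our results favor blocks with at least two places per arm, or a biased coin with $\lambda<1$, analyzed with (4). Merging strata in the analysis is not a safe alternative. If almost all strata are singletons, the design is close to simple randomization, and a correction based on merged strata subtracts a gain that was never realized.

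The dimension of $\theta$ is fixed here, so the working model cannot contain an indicator for each of a growing number of strata. Some restriction of this kind is necessary. ANCOVA with stratum indicators discards singleton strata, and it is inconsistent if these hold a positive fraction of the population and have a different treatment effect.

We have not optimized the constants, and the estimator for forcing rules is mainly of theoretical interest. Closing the logarithmic gap between Theorems 1(c) and 2(c) remains open, as does a corresponding theory for the Kaplan–Meier process.

---

# Supplementary Material

Section A lists the regularity conditions, Section B defines the weights for forcing rules, and Section C contains the proofs. We write $|\cdot|$ for the Euclidean norm of a vector or array, $K'=\min(K,n)$ and $r=r_{n,K}$.

## A Regularity conditions

Theorem 1 assumes the following for some $\kappa\ge1$.

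**(R1)** $\Theta$ is compact and convex, has diameter at most $\kappa$, and contains the ball of radius $1/\kappa$ about $\underline\theta$.

**(R2)** $\psi(O;\cdot)$ is twice continuously differentiable. The norms of $\psi$ and its first two derivatives are bounded on $\Theta$ by a function $H(O)$ with $E^*H^4\le\kappa$.

**(R3)** $\Psi(\underline\theta)=0$, and $|\Psi(\theta)|\ge|\theta-\underline\theta|/\kappa$ on $\Theta$. In particular, $\|B^{-1}\|_{\rm op}\le\kappa$.

**(R4)** $E^*\mathrm{Var}^*(IF\mid A,S)\ge1/\kappa$.

Corollary 1 uses instead the conditions of Wang et al. (2023), with the interior-point and solvability requirements made explicit:

- $\Theta$ is compact, and $\Psi$ has a unique zero $\underline\theta$, which is interior.
- $\psi$ is twice continuously differentiable and has an integrable envelope. Near $\underline\theta$, its second derivative has an integrable envelope $H$.
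- $\psi(O;\underline\theta)$ and $\dot\psi(O;\underline\theta)$ are square integrable, and $B$ is invertible.
- $\widehat\theta$ solves (2) in $\Theta$ with probability tending to one.

## B The weights $\gamma$ for forcing rules

Put

$$L=\lceil\ell/(6k_0)\rceil,\qquad m=\lfloor n/(k_0L)\rfloor.$$

Since $\ell\le n$ and $n\ge2k_0$, we have $m\ge1$. Let $T_L$ be the Chebyshev polynomial defined by $T_L(\cos t)=\cos Lt$, and set

$$y(p)=1-T_L\{(1-p)^m\}.$$

Then $y(0)=0$ and $y'(0)=L^2m$. Since $G(p)=O(p^2)$, there are unique numbers $\alpha_2,\dots,\alpha_{k_0-1}$ for which

$$\phi(p):=\sum_{j=2}^{k_0-1}\alpha_jy(p)^j=G(p)+O(p^{k_0})\quad\text{as }p\to0.\tag{5}$$

For example, with blocks of two, $k_0=3$ and $\alpha_2=n(n-1)/(4L^4m^2)$.

The polynomial $\phi$ has degree at most $n$. Write $\phi(p)=\sum_{t=0}^nc_t(1-p)^t$ and define

$$\gamma(k)=g(k)-\sum_{t=0}^nc_t\binom{n-k}t\Big/\binom nt,\qquad k=0,\dots,n.\tag{6}$$

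## C Proofs

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$, $d$ and the rule. They may change from line to line.

### C.1 Proof of Theorem 1

We first prove four lemmas. Lemmas 1 and 2 concern sums over participants. Lemmas 3 and 4 control the bias and the fluctuation of the variance estimator.

Let $\mathcal F=\sigma(S_1,\dots,S_n)$ and $\mathcal G=\sigma(S_1,A_1,\dots,S_n,A_n)$. The construction in Section 2.2 has three consequences.

- Given $W_1,\dots,W_n$, each $A_i$ is Bernoulli$(\pi)$.
- Given $\mathcal F$, assignments in different strata are independent, and $D(s)=\sum_{i:S_i=s}(A_i-\pi)$ has the distribution of $D_k$ at $k=N_s$.
- Given $\mathcal G$, the $W_i$ are independent with distributions $P(\cdot\mid S=S_i)$.

Let $R$ be a function of $(A_j,W_j)_{j\le n}$. Let $R^{(i)}$ be its value when $W_i$ is replaced by a fresh draw from $P(\cdot\mid S=S_i)$ and everything else is kept. Then $R^{(i)}$ has the same distribution as $R$. Define

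$$[R]_q=\|R\|_q+\sqrt n\max_i\|R-R^{(i)}\|_q.$$

This is a norm. For a random vector, $[\,|R|\,]_q$ is at most the sum of the norms of its coordinates. Hölder's inequality gives

$$[RR']_{4/3}\le[R]_4[R']_2.\tag{7}$$

For a function $f(A,W)$, write $f_i=f(A_i,W_i)$ and $\|f\|_q=(E^*|f|^q)^{1/q}$. Put

$$\mu_a(s)=E^*(f\mid A=a,S=s),\qquad\bar\mu=\pi_1\mu_1+\pi_0\mu_0,\qquad\delta_s=\mu_1(s)-\mu_0(s),$$

and $\sigma^2=E^*\mathrm{Var}^*(f\mid A,S)$. If $E^*f=0$, then $Z=n^{-1/2}\sum_if_i$ equals $Z_1+Z_2+Z_3$, where

$$Z_1=\frac1{\sqrt n}\sum_i\bar\mu(S_i),\qquad Z_2=\frac1{\sqrt n}\sum_s\delta_sD(s),\qquad Z_3=\frac1{\sqrt n}\sum_i\varepsilon_i,$$

and $\varepsilon_i=f_i-\mu_{A_i}(S_i)$.

We will use one consequence of the Efron–Stein inequality twice. Suppose that $u(0)=0$ and $|u(k+1)-u(k)|\le b$ for all $k$. Moving one participant from stratum $s$ to $s'$ changes $\sum_su(N_s)\delta_s^2$ by at most $b(\delta_s^2+\delta_{s'}^2)$. Hence

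$$\mathrm{Var}\Big\{\frac1n\sum_su(N_s)\delta_s^2\Big\}\le\frac{2b^2E\delta_S^4}n.\tag{8}$$

**Lemma 1.** *Let $E^*f=0$ and $\|f\|_2<\infty$. Then $EZ=0$ and*

$$V_n(f):=EZ^2=E^*f^2-\frac1n\sum_sG(p_s)\delta_s^2\in[\sigma^2,E^*f^2].$$

*Also, $\|Z_j\|_4\le C\|f\|_4$ for $j=1,2,3$, and $[Z]_q\le C\|f\|_q$ for $q=2,4$.*

*Proof.* We have $EZ_1=0$, $E(Z_2\mid\mathcal F)=0$ and $E(Z_3\mid\mathcal G)=0$. The three terms are therefore orthogonal, and

$$EZ^2=E\bar\mu(S)^2+\frac1n\sum_s\delta_s^2Ev(N_s)+\sigma^2.$$

Comparing with $E^*f^2=E\bar\mu(S)^2+\pi(1-\pi)E\delta_S^2+\sigma^2$ gives the formula. Its bounds follow from $v\ge0$ and $g\ge0$.

At most $n$ independent centered variables $\eta_j$ satisfy $E(\sum_j\eta_j)^4\le3n\sum_jE\eta_j^4$. Apply this to $Z_1$, to $Z_3$ given $\mathcal G$, and to $Z_2$ given $\mathcal F$. For $Z_2$, at most $n$ strata are occupied, and

$$\sum_s\delta_s^4E\{D(s)^4\mid\mathcal F\}\le C\sum_i\delta_{S_i}^4.$$

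This proves the fourth-moment bounds. Finally, $\sqrt n\|Z-Z^{(i)}\|_q\le2\|f\|_q$. ∎

**Lemma 2.** *Let $E^*f=0$, $\|f\|_4<\infty$ and $\sigma>0$. For every $R$,*

$$\sup_x\big|\Pr(Z+R\le x)-\Phi\{x/V_n(f)^{1/2}\}\big|\le C\big(n^{-1/2}+[R]_{4/3}\big),$$

*where $C$ depends only on the rule and on upper bounds for $\|f\|_4$ and $1/\sigma$.*

*Proof.* We use the following consequence of Chen and Shao (2007, Theorem 2.1). Let $\xi_i$ be a centered function of the $i$th of $n$ independent variables, with $\sum_iE\xi_i^2=1$, and put $\Xi=\sum_i\xi_i$. Let $R$ be a function of these variables. Let $R_i$ be such that the $i$th variable is independent of $(R_i,\Xi-\xi_i)$. Then

$$\sup_x|\Pr(\Xi+R\le x)-\Phi(x)|\le6.1\sum_iE|\xi_i|^3+E|\Xi R|+\sum_iE|\xi_i(R-R_i)|.\tag{9}$$

Put $\sigma_{\mathcal G}^2=n^{-1}\sum_iE(\varepsilon_i^2\mid\mathcal G)$. This is the average of a function of $(A_i,S_i)$ with mean $\sigma^2$. Lemma 1 gives $\|\sigma_{\mathcal G}^2-\sigma^2\|_2\le Cn^{-1/2}$. So $\sigma_{\mathcal G}^2\ge\sigma^2/2$ except with probability at most $C/n$.

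On that event, apply (9) given $\mathcal G$, with $\xi_i=\varepsilon_i/(\sqrt n\sigma_{\mathcal G})$ and remainders $R/\sigma_{\mathcal G}$ and $R^{(i)}/\sigma_{\mathcal G}$. The expectation of the resulting bound over the event is at most

$$C\Big(n^{-1/2}+\|Z_3\|_4\|R\|_{4/3}+n^{-1/2}\sum_i\|\varepsilon_i\|_4\|R-R^{(i)}\|_{4/3}\Big).$$

On the same event, $\sup_t|\Phi(t/\sigma_{\mathcal G})-\Phi(t/\sigma)|\le C|\sigma_{\mathcal G}^2-\sigma^2|$. With $F(z)=\Phi\{(x-z)/\sigma\}$, we obtain

$$|\Pr(Z+R\le x)-EF(Z_1+Z_2)|\le C(n^{-1/2}+[R]_{4/3}).$$

The first three derivatives of $F$ are bounded uniformly in $x$. By Lindeberg's replacement argument, replacing independent centered summands $\eta_j$ inside $F$ by normal variables with the same variances changes the expectation by at most $C\sum_jE|\eta_j|^3$. We make three replacements.

1. Given $\mathcal F$, replace $Z_2$ by a centered normal variable with variance $\tau_{\mathcal F}^2=n^{-1}\sum_sv(N_s)\delta_s^2$. The expected error is at most $Cn^{-3/2}E\sum_i|\delta_{S_i}|^3\le Cn^{-1/2}$.
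2. Replace $\tau_{\mathcal F}^2$ by its mean $EZ_2^2$. The error is at most $\frac12\|F''\|_\infty E|\tau_{\mathcal F}^2-EZ_2^2|$. Since $v$ is bounded, (8) bounds this by $Cn^{-1/2}$.
3. Replace $Z_1$, a sum of independent identically distributed terms, by a normal variable. The error is at most $Cn^{-1/2}$.

The resulting expectation is $\Phi\{x/(EZ_1^2+EZ_2^2+\sigma^2)^{1/2}\}=\Phi\{x/V_n(f)^{1/2}\}$. ∎

**Lemma 3.** *Consider a forcing rule, and define $m$ and $\gamma$ as in Section B using any integer $1\le L\le n/k_0$. Then:*

*(i) $\gamma(k)=0$ for $k<k_0$;*

*(ii) $|\gamma(k)-g(k)|\le C4^{k_0L}$ for all $k\le n$;*

*(iii) $|E\gamma(N)-G(p)|\le C\min\{(np)^2,L^{-2}\}$ for $N\sim\mathrm{Binomial}(n,p)$ and all $p\in[0,1]$.*

*Proof.* Since $E\binom{n-N}t=\binom nt(1-p)^t$, equation (6) gives $E\gamma(N)=G(p)-\phi(p)$. By (5), this is $O(p^{k_0})$. If $k$ is the first index with $\gamma(k)\ne0$, the lowest-order term of $E\gamma(N)$ is $\gamma(k)\binom nkp^k$. This proves (i).

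We next show that $|\alpha_j|\le CL^{-2}$. Change variables to $z=L^2mp$, and put $x=L^2\{1-(1-p)^m\}$. As a polynomial in $z$, we have $x=z+O(z^2)$, with all coefficients at most one in absolute value.

The Chebyshev polynomial satisfies $T_L'(1)=L^2$ and

$$0\le T_L^{(j)}(1)=\prod_{i=0}^{j-1}\frac{L^2-i^2}{2i+1}\le L^{2j}.$$

So $y=1-T_L(1-x/L^2)=x+O(x^2)$ has coefficients in $x$ at most one in absolute value. It follows that $y^j=z^j+O(z^{j+1})$. For $j<k_0$, the coefficients of $y^j$ of order below $k_0$ are bounded by a constant depending on $k_0$.

Since $m\ge n/(2k_0L)$, equation (1) shows that for $2\le j<k_0$ the coefficient of $z^j$ in $G$ is at most $C(2k_0/L)^j\le CL^{-2}$ in absolute value. Condition (5) is therefore a triangular system of fixed size, with unit diagonal, bounded entries and right side of order $L^{-2}$. Hence $|\alpha_j|\le CL^{-2}$.

On $[-1,1]$ we have $|T_L|\le1$ and $|T_L'|\le L^2$. Thus $0\le y(p)\le\min(2,Lnp)$ on $[0,1]$. Since $|\phi|\le CL^{-2}y^2$, part (iii) follows.

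The recursion $T_{L+1}(t)=2tT_L(t)-T_{L-1}(t)$ shows that the absolute values of the coefficients of $T_L$ sum to at most $3^L$. Therefore $\sum_t|c_t|\le C(1+3^L)^{k_0}\le C4^{k_0L}$. The ratios in (6) lie in $[0,1]$, which proves (ii). ∎

Put $\Gamma=1$ for a non-forcing rule and $\Gamma=4^{k_0L}$ for a forcing rule. The increments of $g$ are bounded. So in both cases $\gamma$ vanishes below $k_0$, and

$$|\gamma(k+1)-\gamma(k)|\le C\Gamma,\qquad|\gamma(k)|\le C\Gamma k.\tag{10}$$

Let $Q$ be the symmetric, $\mathcal G$-measurable $n\times n$ matrix with

$$Q_{ij}=(-1)^{A_i+A_j}\frac{\gamma(N_s)}{e_{N_s}(A_i,A_j)}\quad\text{if }i\ne j,\ S_i=S_j=s,\ N_s\ge k_0,$$

and $Q_{ij}=0$ otherwise. With $\mathbf f=(f_1,\dots,f_n)^t$, put $V^\circ(f)=n^{-1}\mathbf f^t(I-Q)\mathbf f$. Formula (4) is this quadratic form evaluated at the $\widehat{IF}_i$.

**Lemma 4.** *We have $\|Q\|_{\rm op}\le C\Gamma$. For square integrable $f$,*

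$$EV^\circ(f)=E^*f^2-\frac1n\sum_sE\gamma(N_s)\delta_s^2,\qquad[V^\circ(f)-EV^\circ(f)]_2\le C\Gamma n^{-1/2}\|f\|_4^2.$$

*Proof.* As an expected count, $e_k(a,a')$ is nondecreasing in $k$, and $e_k(a,a')/k^2\to\pi_a\pi_{a'}$. Hence $e_k(a,a')\ge ck^2$ for $k\ge k_0$. By (10), $|Q_{ij}|\le C\Gamma/N_{S_i}$. All absolute row sums are then at most $C\Gamma$, which bounds the operator norm.

Lemma 1, applied to $f^2-E^*f^2$, handles the term $n^{-1}\sum_if_i^2$. It remains to treat $U=n^{-1}\mathbf f^tQ\mathbf f$. Let $n_s(a,a')$ count the ordered pairs in stratum $s$ assigned to $(a,a')$. Then

$$E(U\mid\mathcal G)=\frac1n\sum_{s:N_s\ge k_0}\gamma(N_s)\sum_{a,a'}(-1)^{a+a'}\mu_a(s)\mu_{a'}(s)\frac{n_s(a,a')}{e_{N_s}(a,a')}.\tag{11}$$

Each ratio has mean one given $\mathcal F$. So $E(U\mid\mathcal F)=n^{-1}\sum_s\gamma(N_s)\delta_s^2$, which gives the expectation. For the last claim, normalize $\|f\|_4=1$ and consider the three sources of variation.

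*Outcomes.* By Jensen's inequality,

$$|(Q\mathbf f)_i|^4\le\frac{C\Gamma^4}{N_{S_i}}\sum_{j:S_j=S_i}f_j^4.$$

Given $\mathcal F$, the right side has mean $C\Gamma^4E^*(f^4\mid S=S_i)$. Hence $\|(Q\mathbf f)_i\|_4\le C\Gamma$. Since $Q$ has zero diagonal,

$$U-U^{(i)}=\frac2n(f_i-f_i^{(i)})(Q\mathbf f)_i,$$

and so $\|U-U^{(i)}\|_2\le C\Gamma/n$. The Efron–Stein inequality given $\mathcal G$ now yields $\|U-E(U\mid\mathcal G)\|_2\le C\Gamma n^{-1/2}$.

*Assignments.* If stratum $s$ has $k$ participants, of whom $t$ are treated, then $n_s(a,a')$ is one of $t(t-1)$, $t(k-t)$ and $(k-t)(k-t-1)$. Each is $2k$-Lipschitz in $t$, so its variance given $\mathcal F$ is at most $4k^2v(k)\le Ck^2$. By (10), the term for stratum $s$ in the sum (11) has conditional variance at most $C\Gamma^2\{\mu_0(s)^4+\mu_1(s)^4\}$. These terms are independent given $\mathcal F$. Therefore

$$\|E(U\mid\mathcal G)-E(U\mid\mathcal F)\|_2^2\le\frac{C\Gamma^2}{n^2}E\sum_i\{\mu_0(S_i)^4+\mu_1(S_i)^4\}\le\frac{C\Gamma^2}n.$$

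*Strata.* By (8) and (10), $\mathrm{Var}\{E(U\mid\mathcal F)\}\le C\Gamma^2/n$. ∎

**Proof of Theorem 1.** Take $f=IF$. Then $V_n(f)=V_n$, and $1/\kappa\le V_n\le C$.

*Step 1: expansion of the estimator.* Let $\Psi_n(\theta)=n^{-1}\sum_i\psi(O_i;\theta)$ and

$$\rho=|\Psi_n(\underline\theta)|+|\dot\Psi_n(\underline\theta)-B|.$$

Lemma 1 gives $[\rho]_4\le Cn^{-1/2}$. For a small constant $\eta>0$, let $\mathcal E$ be the event that

$$\frac1n\sum_iH(O_i)^2\le E^*H^2+1,\qquad\rho\le\eta,\qquad\sup_\Theta|\Psi_n-\Psi|\le\eta.$$

Under the first inequality, $\Psi_n$ and $\dot\Psi_n$ are $C$-Lipschitz, as is $\Psi$. The third inequality then follows from $|\Psi_n-\Psi|\le\eta/2$ on a net whose size depends only on $\kappa$, $d$ and $\eta$. Chebyshev's inequality and Lemma 1 give $\Pr(\mathcal E^c)\le C/n$.

Work on $\mathcal E$, and consider the map $\theta\mapsto\theta-B^{-1}\Psi_n(\theta)$ on the closed ball of radius $2\kappa\eta$ about $\underline\theta$. For small $\eta$ the ball lies in $\Theta$, and the derivative of the map has norm at most $\kappa(\rho+C|\theta-\underline\theta|)\le1/2$. The map moves the center by at most $\kappa\rho$. It is thus a contraction of the ball into itself, and its unique fixed point is within $2\kappa\rho$ of $\underline\theta$.

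By (R3), every solution of (2) in $\Theta$ is within $\kappa\eta$ of $\underline\theta$. So the solution is unique, and $|\widehat\theta-\underline\theta|\le2\kappa\rho$. Taylor's theorem gives

$$|\sqrt n(\widehat\Delta-\Delta^*)-Z|\le C\sqrt n\rho^2.\tag{12}$$

Also $\|\widehat B^{-1}-B^{-1}\|_{\rm op}\le C\rho$, so that $|\widehat{IF}_i-f_i|\le C\rho H(O_i)$. By the norm bound in Lemma 4, the value of (4) is within $C\Gamma\rho$ of $V^\circ(f)$.

*Step 2: part (a).* The first claim follows from (12). Let $R$ be the right side of (12). By (7), $[R]_{4/3}\le Cn^{-1/2}$. On $\mathcal E$, the variable $\sqrt n(\widehat\Delta-\Delta^*)$ lies between $Z-R$ and $Z+R$. Applying Lemma 2 to both proves the second claim.

*Step 3: part (b).* For a non-forcing rule, $EV^\circ(f)=V_n$ and $\Gamma n^{-1/2}=r$. For a forcing rule, Lemmas 3 and 4 give

$$|EV^\circ(f)-V_n|\le\frac Cn\sum_s\min\{(np_s)^2,L^{-2}\}\delta_s^2.\tag{13}$$

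The minimum is at most $np_s/L$, so (13) is at most $CE\delta_S^2/L$. The minimum is also at most $(np_s)^{1/2}L^{-3/2}$. By the Cauchy–Schwarz inequality, (13) is then at most $C\{KE\delta_S^4/(nL^3)\}^{1/2}$. Since $L\ge\ell/(6k_0)$, the smaller of these two bounds is at most $Cr$.

Moreover, $\Gamma\le4^{k_0+\ell/6}\le CK'^{1/4}$, while

$$r\ge(K'/n)^{1/2}\ell^{-3/2}\ge cK'^{1/4}n^{-1/2}.$$

Thus $n^{-1/2}\le\Gamma n^{-1/2}\le Cr$ for both kinds of rule.

It follows from Lemma 4 that $\zeta=|V^\circ(f)-V_n|+\Gamma\rho$ satisfies $[\zeta]_2\le Cr$. Let $\mathcal E'=\mathcal E\cap\{\zeta\le\eta'\}$ for a small constant $\eta'$. Then $\Pr(\mathcal E'^c)\le Cr$. On $\mathcal E'$, formula (4) is positive and

$$|\widehat V-V_n|\le C\zeta\le V_n/2.$$

This proves (b).

*Step 4: part (c).* On $\mathcal E'$, the bounds of Steps 1 and 3 and the inequality $\rho\le\zeta$ give

$$\big|(V_n/\widehat V)^{1/2}\sqrt n(\widehat\Delta-\Delta^*)-Z\big|\le R':=C\sqrt n\,\rho\,\zeta.$$

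By (7), $[R']_{4/3}\le C\sqrt n[\rho]_4[\zeta]_2\le Cr$. Applying Lemma 2 to $Z\pm R'$ proves (c). ∎

### C.2 Proof of Corollary 1

Each $(A_i,W_i)$ has the distribution that defines $E^*$. Truncation and Lemma 1 therefore give $n^{-1}\sum_if_i\to E^*f$ in $L^1$ for every integrable $f$, along any sequence of stratifications.

Each coordinate of $\{\psi(\cdot;\theta):\theta\in\Theta\}$ has finite $L^1$ bracketing numbers (van der Vaart, 1998, Example 19.8). Applying the law of large numbers just proved to the brackets gives $\sup_\Theta|\Psi_n-\Psi|=o_p(1)$. Since $\Psi$ is continuous with a unique zero, $\widehat\theta\to\underline\theta$ in probability.

Taylor's theorem now gives $0=\Psi_n(\underline\theta)+\{B+o_p(1)\}(\widehat\theta-\underline\theta)$. By Lemma 1, $\Psi_n(\underline\theta)=O_p(n^{-1/2})$. Asymptotic linearity follows.

Fix $\epsilon\in(0,1)$ and append an independent random sign $\xi$ to $W$. Let $f^\epsilon$ be the sum of $\epsilon\xi$ and a bounded centered function of $O$ within $\epsilon$ of $IF$ in $L^2$. For every stratification, $f^\epsilon$ has $\sigma\ge\epsilon$, so Lemma 2 applies to it. By Lemma 1, the normalized sums of $f^\epsilon$ and $IF$ differ by at most $2\epsilon$ in $L^2$. Their standard deviations therefore also differ by at most $2\epsilon$. Letting $n\to\infty$ and then $\epsilon\to0$ proves the normal approximation.

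For the variance estimator, first hold $L$ fixed. We have $\widehat B=B+o_p(1)$. With probability tending to one,

$$\frac1n\sum_i|\psi(O_i;\widehat\theta)-\psi(O_i;\underline\theta)|^2\le\frac{2|\widehat\theta-\underline\theta|^2}n\sum_i|\dot\psi(O_i;\underline\theta)|^2+n|\widehat\theta-\underline\theta|^4\Big\{\frac1n\sum_iH(O_i)\Big\}^2.$$

The right side is $O_p(1/n)$. Since $\|Q\|_{\rm op}$ is bounded, $\widehat V=V^\circ(IF)+o_p(1)$.

The same norm bound gives $E|V^\circ(IF)-V^\circ(f^\epsilon)|\le C\Gamma\epsilon(1+\|IF\|_2)$. Applying Lemma 4 to $f^\epsilon$ and letting $\epsilon\to0$, we get $V^\circ(IF)=EV^\circ(IF)+o_p(1)$.

For a non-forcing rule, $EV^\circ(IF)=V_n$. For a forcing rule, the two differ by at most $C\widetilde V/L$, by (13). A diagonal argument lets $L$ tend to infinity slowly. ∎

### C.3 Proof of Theorem 2

In this section, constants depend only on the rule. Lemma 5 constructs two measures with matching moments, and Lemma 6 turns them into two priors on $\mathcal P_K$.

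**Lemma 5.** *Let $L\ge3$ be an integer, $\bar x=L/20$ and $\underline x=1/(80L)$. There are nonnegative measures $\nu_+$ and $\nu_-$ on $[0,\bar x]$ whose sum is a probability measure with mean $\underline x$ and second moment at most one, and such that*

$$\int x^2\,d(\nu_+-\nu_-)\ge2\underline x^2,\qquad\int x^j\,d(\nu_+-\nu_-)=0\quad(3\le j\le L).$$

*Proof.* Let $q(x)=x-\sum_{j=2}^Lb_jx^j$ for arbitrary $b_j$, and put $q^*=\max_{[0,\bar x]}|q|$. Markov's inequality for polynomials gives

$$|q'|\le2L^2q^*/\bar x=q^*/(2\underline x)\quad\text{on }[0,\bar x].$$

Since $q'(0)=1$, we get $q^*\ge2\underline x$. Since $q(0)=0$, we get $|q|\le q^*/2$ on $[0,\underline x]$. So the maximum is attained on $[\underline x,\bar x]$.

In $C[\underline x,\bar x]$, the function $x$ is therefore at distance at least $2\underline x$ from the span of $x^2,\dots,x^L$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[\underline x,\bar x]$, of total variation one, that annihilates this span and has $\int x\,d\omega\ge2\underline x$.

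Let $\omega_\pm$ be its positive and negative parts, and set $d\nu_\pm=(\underline x/x)\,d\omega_\pm$. Their total mass is at most one. Add the missing mass to $\nu_+$ at zero. The sum has mean $\underline x$ and second moment at most $\underline x\bar x\le1$. The displayed relations follow from those for $\omega$. ∎

We will also use the bound

$$\sum_{j>L}\frac{(2\bar x)^j}{j!}\le\sum_{j>L}(e/10)^j\le e^{-L}.\tag{14}$$

**Lemma 6.** *Suppose that the rule is forcing and that $K'$ exceeds a sufficiently large constant. There are priors $\Pi_+$ and $\Pi_-$ on $\mathcal P_K$, and numbers $v_+$ and $v_-$, such that:*

*(i) the two marginal distributions of $(O_1,\dots,O_n)$ are within $C\ell^2/K'$ in total variation;*

*(ii) $\int|V_n-v_\pm|\,d\Pi_\pm\le C(\ell/n)^{1/2}$;*

*(iii) $v_--v_+\ge cr$.*

*Proof.* By symmetry between the arms, assume $\Pr(a_1=a_2=0)=0$. Then $e_2(0,0)=0$, so $g(2)=2\pi_0^2$. Apply Lemma 5 with $L=\lceil3\ell\rceil$, and put

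$$J=\min(K-1,\lfloor n\ell\rfloor),\qquad h=\{n/(J\underline x)\}^{1/4}.$$

Then $K'-1\le J\le K'^2$ and $J\underline x\le n$.

*Construction.* Under $\Pi_+$, give each stratum $s=1,\dots,J$ independently a type and an intensity $x_s$. The stratum is "tied" with $x_s\in dx$ with probability $\nu_+(dx)$, and "free" with $x_s\in dx$ with probability $\nu_-(dx)$. Under $\Pi_-$, exchange $\nu_+$ and $\nu_-$. Each stratum also receives an independent fair sign $\eta_s$. Add one further stratum, labeled $0$, and set

$$\Sigma=\sum_{s=1}^Jx_s,\qquad\Lambda=2n+\Sigma,\qquad p_0=2n/\Lambda,\qquad p_s=x_s/\Lambda.$$

Let $Y(1)$ be a fair sign independent of everything else. Define $Y(0)$ as follows:

- In stratum $0$, $Y(0)=0$.
- In a tied stratum $s$, $Y(0)=h\eta_s$ for all participants.
- In a free stratum, $Y(0)$ is $h$ times a fair sign drawn afresh for each participant.

Under both priors, $E\Sigma=J\underline x$ and $\mathrm{Var}\,\Sigma\le J$. If $\Sigma\le2J\underline x$, then $EY(0)^4=h^4\Sigma/\Lambda\le1$, and so $P\in\mathcal P_K$. By Chebyshev's inequality, this event fails with probability at most $C\ell^2/K'\le1/2$.

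Conditioning on the event moves each prior by at most $C\ell^2/K'$ in total variation, and at most doubles the integral in (ii). It is therefore enough to prove (i)–(iii) for the unconditioned priors.

*Proof of (i).* Given the parameters, first enroll a Poisson$(\Lambda)$ number of participants. The stratum sizes are then independent Poisson variables with means $2n,x_1,\dots,x_J$. Call the size of a stratum, together with its ordered assignments and observed outcomes, its record. Given all records, the interleaving of the strata is uniform whatever the parameters. So it suffices to compare the records.

After averaging over either prior, the records are independent across strata. The record of stratum $0$ has the same distribution under both priors.

Consider a stratum $s\ge1$ of size $k$. After averaging over $\eta_s$, the distribution of its record depends only on $k$ and its type. If $k\le2$, at most one participant is assigned to control, so the two types give the same distribution. The total variation distance for this record is therefore at most

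$$\sum_{k\ge3}\Big|\int e^{-x}\frac{x^k}{k!}\,d(\nu_+-\nu_-)\Big|\le\sum_{j>L}\frac{(2\bar x)^j}{j!}\le e^{-L}.$$

For the first inequality, expand $e^{-x}$. Only powers $x^j$ with $j\ge3$ appear, and those with $j\le L$ integrate to zero. The absolute coefficients of $x^j$ sum over $k$ to at most $2^j/j!$.

The two Poisson experiments are thus within $Je^{-L}\le1/K'$. Keeping the first $n$ participants reproduces the trial of size $n$, unless fewer than $n$ were enrolled. That has probability at most $\Lambda/(\Lambda-n)^2\le2/n$. This proves (i).

*Proof of (ii).* Let $y_s=E\{Y(0)\mid S=s\}$, which is $h\eta_s$ in tied strata and zero otherwise. Put $\bar y=\sum_sp_sy_s$. For the difference in means, (3) becomes

$$V_n=\frac1{\pi_1}+\frac{h^2\Sigma/\Lambda-\bar y^2}{\pi_0}-\frac1{n\pi_0^2}\sum_{s=0}^JG(p_s)(y_s-\bar y)^2.$$

With $\bar\Lambda=2n+J\underline x\in[2n,3n]$, define

$$v_\pm=\frac1{\pi_1}+\frac{h^2J\underline x}{\pi_0\bar\Lambda}-\frac{h^2J}{n\pi_0^2}\int G(x/\bar\Lambda)\,d\nu_\pm.$$

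On $[0,1]$ we have $0\le G(p)\le np$. Also $G$ is $Cn$-Lipschitz there, because $g$ has bounded increments. Each of the following four changes alters $V_n$ by at most $Ch^2\sqrt J/n$ in prior mean absolute value.

1. Replace $\bar y$ by zero. Since $|y_s|\le h$ and $|\bar y|\le h$, the change is at most $Ch|\bar y|$. The random signs give $E|\bar y|\le h\sqrt J/(2n)$.
2. Replace $\Sigma/\Lambda$ by $J\underline x/\bar\Lambda$. These differ by at most $|\Sigma-J\underline x|/(2n)$.
3. Replace $G(p_s)$ by $G(x_s/\bar\Lambda)$ in tied strata. Here $\sum_{s\ge1}|p_s-x_s/\bar\Lambda|\le|\Sigma-J\underline x|/(2n)$.
4. Replace $\sum_{s\text{ tied}}G(x_s/\bar\Lambda)$ by its mean. The contributions of the $J$ strata are independent and bounded by $x_s$, so the variance is at most $J$.

The result is $v_\pm$. Since $h^2\sqrt J/n=(n\underline x)^{-1/2}\le C(\ell/n)^{1/2}$, this proves (ii).

*Proof of (iii).* We have $|\nabla^jg(0)|\le j2^j$ and $\bar\Lambda\ge2n$. By (1), the coefficient of $x^j$ in $G(x/\bar\Lambda)$ is at most $2^j/j!$ in absolute value. Lemma 5 and (14) give

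$$\int G(x/\bar\Lambda)\,d(\nu_+-\nu_-)\ge2g(2)\binom n2\frac{\underline x^2}{\bar\Lambda^2}-e^{-L}\ge c\underline x^2$$

when $K'$ is large. Hence

$$v_--v_+\ge\frac{ch^2J\underline x^2}n=c\Big(\frac Jn\Big)^{1/2}\underline x^{3/2}\ge cr.\qquad∎$$

**Proof of Theorem 2.**

*Part (a).* First take a single stratum, and let $Y(1)$ be a fair sign. Let $Y(0)$ be independent of $Y(1)$, symmetric on $\{-1,0,1\}$, and nonzero with probability either $1/2$ or $1/2+1/(4\sqrt n)$. The two values of $V_n$ differ by $1/(4\pi_0\sqrt n)$.

The Kullback–Leibler divergence between the two full data distributions is at most $1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. Every test between them therefore errs with probability at least $1/4$ under one of them. Applying this to the test that picks the value of $V_n$ nearer to $\check V$ proves (a) with $n^{-1/2}$ in place of $r$.

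This covers non-forcing rules. It also covers forcing rules with bounded $K'$, since $r\le(K'/n)^{1/2}$.

For a forcing rule and large $K'$, use Lemma 6. The ratio of the bound in (ii) to $r$ is at most $C\ell^2/\sqrt{K'}$. So once $K'$ is large, $|V_n-v_\pm|\le(v_--v_+)/4$ with $\Pi_\pm$-probability at least $0.9$, and the distance in (i) is at most $0.1$.

The test that picks the nearer of $v_+$ and $v_-$ to $\check V$ errs with probability at least $0.45$ under one of the priors. Under that prior, $|\check V-V_n|\ge(v_--v_+)/4$ with probability at least $0.35$. This proves (a).

*Part (b).* Let $Y(0)=0$, and let $Y(1)$ be the sum of two independent fair signs divided by $\sqrt2$. Given $t$ treated participants, $\widehat\Delta=\Delta^*=0$ with probability $\binom{2t}t4^{-t}\ge1/(2\sqrt n)$. The studentized estimator thus has an atom of at least this size, whatever $\check V$ is. This proves (b).

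*Part (c).* By (b), we may assume that $n$ is large. Let $\epsilon=\sup_{\mathcal P_K}\mathcal K(\check V)$ and $t=\log(e/\epsilon)$. Then $1/(4\sqrt n)\le\epsilon\le1$. On $\mathcal P_K$ we have $1\le V_n\le C_1$ for a constant $C_1$.

Fix $P\in\mathcal P_K$ and put

$$U_0=\log\big|\sqrt{n/V_n}\,(\widehat\Delta-\Delta^*)\big|,\qquad U_1=\log\big|\sqrt{n/\check V}\,(\widehat\Delta-\Delta^*)\big|,$$

with $\log0=-\infty$. By Theorem 1(a) and the definition of $\epsilon$, both distribution functions are within $C\epsilon$ of that of $\log|N(0,1)|$. Let $\chi_t$ denote truncation to $[-t,t]$. Integrating the difference of the distribution functions over $[-t,t]$ gives

$$|E\chi_t(U_0)-E\chi_t(U_1)|\le C\epsilon t.$$

With probability at least $1-C\epsilon$, both $U_0$ and $U_1$ lie in $[-t,t]$. In that case $\log\check V=\log V_n+2(U_0-U_1)$, which is at most $t'=4t+\log C_1$ in absolute value. Off this event, all truncated quantities are bounded by $Ct$. Therefore

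$$|E\chi_{t'}(\log\check V)-\log V_n|\le C\epsilon t\qquad\text{for every }P\in\mathcal P_K.\tag{15}$$

Extend $\log$ linearly beyond $[1,C_1]$, so that its slope lies in $[1/C_1,1]$ everywhere. Parts (ii) and (iii) of Lemma 6 then give

$$\int\log V_n\,d\Pi_--\int\log V_n\,d\Pi_+\ge cr-C(\ell/n)^{1/2}.$$

By Lemma 6(i), the means of the bounded statistic $\chi_{t'}(\log\check V)$ under the two priors differ by at most $Ct\ell^2/K'$. Averaging (15) over each prior yields

$$cr\le C\epsilon t+Ct\ell^2/K'+C(\ell/n)^{1/2}.$$

Since $K'\ge\sqrt n$ and $t\le C\log n$, the last two terms are $O(n^{-1/2}\log^3n)$. On the other hand, $r\ge cn^{-1/4}(\log n)^{-3/2}$. So $\epsilon\log(e/\epsilon)\ge cr$ for large $n$.

Finally, $\epsilon\log(e/\epsilon)\le2\sqrt\epsilon$ gives $\epsilon\ge cr^2$, and hence $\log(e/\epsilon)\le C\log(e/r)$. We conclude that $\epsilon\ge cr/\log(e/r)$. ∎
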